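\documentclass{scrartcl}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\x}{\mathbf{x}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\MM}{\mathsf{M}}
\newcommand{\DD}{\mathsf{D}}
\newcommand{\Sym}{\mathrm{Sym}_p}

\begin{document}

\title{Detecting the large entries of a sparse covariance matrix is as hard as computing a smaller dense one}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shwartz and Nadler gave randomized algorithms that locate the large entries of an approximately sparse $p\times p$ sample covariance matrix in nearly linear time. We ask the converse question: how much of a dense covariance computation is unavoidable? We answer it for $n\ge 2p+2$ samples and for arbitrary algorithms built from real arithmetic and comparisons. Suppose each row has at most $r$ entries of magnitude $\mu$ or more, and its other entries have $L_q$-norm at most $R<\mu/2$. We prove that, up to sub-polynomial factors, the optimal worst-case runtime is the time to read the data plus the time to compute a dense covariance matrix of $\max\{\sqrt{pr},(R/\mu)p^{1-1/q}\}$ variables. Furthermore, for $q=2$ and fixed $R/\mu$, a deterministic algorithm needs the time of the full matrix product, even to detect a single correlated pair. Hence nearly linear time cannot be attained deterministically unless the exponent of matrix multiplication is 2. Both results follow from a theorem that converts lower bounds on linear measurements into lower bounds on runtime.

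\medskip\noindent
\emph{Keywords:} sparse covariance matrix, lower bounds, computation trees, matrix multiplication.
\end{abstract}

\section{Introduction}

Let $S$ be the sample covariance matrix of $n$ observations of $p$ variables. Computing $S$ amounts to multiplying a $p\times n$ matrix by an $n\times p$ matrix. Often one only wants to know which entries of $S$ reach a threshold $\mu$. Shwartz and Nadler \cite{SN} call $S$ $(r,\mu,R,q)$-sparse if every row has at most $r$ such entries and the rest of the row has $L_q$-norm at most $R$. For $q=2$ and $R<\mu/2$, they locate all large entries in $O(nrp\log^2p)$ operations, using random binary trees. Their paper ends by asking whether there is a lower bound on the number of operations, and what happens for other norms.

Their algorithm uses randomness, and it accesses the data only through inner products of linear combinations of the variables. A general algorithm is under neither restriction. Moreover, it need not output the value of any entry, and it is promised a wide gap between large and small entries. This leads to the question studied here: how large a dense covariance computation is hidden inside \emph{every} algorithm that locates the large entries, and does the answer depend on the use of randomness?

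In this paper we answer this question for $n\ge2p+2$, in the model of real arithmetic and comparisons. This range includes the sample size $n\asymp p\log p$ at which \cite{SN} show that $S$ inherits the sparsity of the population matrix. First, in Section \ref{sec:transfer}, we prove our main tool. On inputs with large variances, every algorithm behaves as if it saw only $m$ linear measurements of $S$, and its runtime is at least the cost of a dense covariance matrix of $\sqrt m$ variables, up to a logarithmic factor.

Next, in Section \ref{sec:rand}, we determine the optimal randomized runtime. Up to sub-polynomial factors, it is $np$ plus the cost of a dense covariance matrix of
\begin{equation}\label{eq:b}
b=\max\Big\{\sqrt{pr},\ \frac R\mu\,p^{1-1/q}\Big\}
\end{equation}
variables. This holds for every $r\ge 2$ and $1\le q\le\infty$, whatever the true exponents of matrix multiplication are.

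Finally, in Section \ref{sec:det}, we turn to deterministic algorithms. Under the assumptions of \cite{SN}, with $r=2$ and $R/\mu$ any positive constant, they need $\Omega(p^\omega)$ operations, where $\omega$ is the exponent of matrix multiplication. For $n=p^{1+o(1)}$ this is the cost of computing all of $S$. If $\omega>2$, then $q=2$ is the smallest norm index for which this happens.

The new results are the lower bounds. The matching algorithms combine known ideas, and are included to show that the bounds are tight. The hard inputs have variances far larger than $\mu$; Remark \ref{rem:scale} explains what this means for the scope of the results.

\subsection{Related works}

Many algorithms find the large entries of a matrix product by first compressing the factors. Iwen and Spencer \cite{IS} use compressed sensing, Pagh \cite{Pagh} uses the count sketch of \cite{CCF}, and Valiant \cite{Valiant} sums groups of vectors and then applies fast matrix multiplication. Recently, Bringmann, Fischer and Nakos \cite{BFN} reduced the recovery of large entries to the computation of an exactly sparse product. For binary data with $n$ a small power of $p$, Karppa et al.\ \cite{KKKO} derandomized Valiant's method.

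Less is known about lower bounds. For products with a given total number of nonzeros, the algorithms of \cite{ABFK,BGGW2} are optimal, because a dense rectangular product can be placed inside the output \cite{BGGW2}. In our problem a dense block has side at most $r$ rather than $\sqrt{pr}$, and its values are not reported, so this reduction does not give \eqref{eq:b}. Ahle et al.\ \cite{APRS} prove hardness of detecting large inner products under the Orthogonal Vectors Conjecture, for gaps of size $p^{o(1)}$. Our bounds cover polynomial gaps as well.

The closest works concern the verification of an identity $AB=C$. Bennett et al.\ \cite{BGGW1} show that a restricted class of deterministic algorithms needs matrix multiplication time. Chen \cite{Chen} recently proved this for all deterministic algorithms over the reals. Earlier, B\"urgisser, Karpinski and Lickteig \cite{BKL1,BKL2} related other exact problems of linear algebra to matrix multiplication, and studied randomized membership tests for algebraic sets. An exact verifier must notice every nonzero error, however small or dense, whereas our algorithms may ignore small errors. Indeed, verification is easy for randomized algorithms, and also for deterministic ones if $AB-C$ is promised to be very sparse \cite{BGGW1}. To our knowledge, no tight bound was known for the problem with a gap, either randomized or deterministic.

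Our proofs use several classical ideas. Replacing the tests of a computation tree by their leading terms is a method of \cite{GKMS,GK}. We also use the derivative inequality of Baur and Strassen \cite{BS}, the straight-line flows that Gordan and Noether \cite{GN} attach to a singular Hessian, and degeneration by triangular matrices, a standard tool for border rank \cite{LM}. Hessian ranks also give lower bounds in algebraic communication, see \cite{BDHLM} and references therein. In spirit, Theorem \ref{thm:transfer} resembles the result that turnstile streaming algorithms can be replaced by linear sketches \cite{LNW}, though the proofs are unrelated.

\section{Notation and Problem Setup}\label{sec:notation}

We write $[p]=\{1,\dots,p\}$. Logarithms are natural, and $c,C$ denote positive absolute constants. The input is an $n\times p$ real data matrix. Let $\x_1,\dots,\x_p$ be its centered columns, so that $S_{ij}=\langle\x_i,\x_j\rangle$ with $\langle\x,\x'\rangle=\x^T\x'/(n-1)$.

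For a matrix $A$, let $J_\mu(A)=\{(i,j):|A_{ij}|\ge\mu\}$, and let $J_0=\{(i,i):i\in[p]\}$. As in \cite{SN}, $A$ is \emph{$(r,\mu,R,q)$-sparse} if each row contains at most $r$ positions of $J_\mu(A)$, and the other entries of the row have $L_q$-norm at most $R$. Diagonal entries are counted, so $r=2$ allows a large variance and one large covariance in each row. Throughout we assume
\[
n\ge2p+2,\qquad 2\le r\le p,\qquad 1\le q\le\infty,\qquad 0<\theta:=R/\mu<1/2 .
\]

\paragraph{Algorithms.}
A deterministic algorithm is a \emph{computation tree} \cite{BCS}. Each internal node either applies one of $+,-,\times,/$ to two available values, or branches on the sign ($-$, $0$ or $+$) of an available value. The available values are the input entries, all real constants, and earlier results. Each leaf is labelled by an output. Division by zero counts as a wrong answer.

A randomized algorithm runs a tree chosen according to a random seed, with the output jointly measurable in the seed and the input. Its \emph{runtime} is the maximal depth of these trees. Any program that handles the data only by arithmetic and comparisons unfolds into such trees, with all index manipulations free of charge. An example is the tree-based algorithm of \cite{SN}, stopped at its time bound.

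\paragraph{Matrix multiplication.}
For $x,y,z\ge0$, let $\omega(x,y,z)$ be the infimum of all $\gamma$ such that a $\lceil t^x\rceil\times\lceil t^y\rceil$ matrix and a $\lceil t^y\rceil\times\lceil t^z\rceil$ matrix can be multiplied in $O(t^\gamma)$ operations. Let $\omega=\omega(1,1,1)$. For real $a,k,a'\ge1$ put
\[
\MM(a,k,a')=\exp\big(\omega(\log a,\log k,\log a')\big),\qquad \DD(a)=\MM(a,n,a).
\]
Thus $\DD(a)$ is, up to sub-polynomial factors, the cost of a dense covariance matrix of $a$ variables, and $\DD(p)\ge p^\omega$.

We use the following standard facts \cite{Bini,LR,BCS}. The function $\omega(\cdot,\cdot,\cdot)$ is symmetric, nondecreasing, homogeneous and convex. It is at most $x+y+z$, and is the same over $\RR$ and $\mathbb C$. Hence, for $t\ge1$,
\begin{equation}\label{eq:M}
\MM(ta,k,a')\le t\,\MM(a,k,a'),\qquad \MM(\sqrt{aa'},k,\sqrt{aa'})\le\MM(a,k,a').
\end{equation}
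The \emph{border rank} of a bilinear map of $(Y,Y')$ is the least $s$ for which it is a limit of maps whose coordinates lie in the span of $s$ products $\ell(Y)\ell'(Y')$ of linear forms. For integers $a,k,a'$, multiplication of an $a\times k$ by a $k\times a'$ matrix has border rank at least $\MM(a,k,a')$.

\paragraph{Problem Setup.}
The parameters $n,p,r,\mu,R,q$ are known. An algorithm \emph{solves the detection problem} if, on every input for which $S$ is $(r,\mu,R,q)$-sparse, it outputs $J_\mu(S)$ with probability at least $2/3$. Our goal is to find the smallest runtime of such an algorithm.

\section{From computation trees to linear measurements}\label{sec:transfer}

In this section we consider only centered inputs. In a fixed orthonormal basis of the centered vectors, such an input is a matrix $X\in\RR^{(n-1)\times p}$ with $S=X^TX$. The input entries are linear functions of $X$.

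We remove divisions by storing each value as a numerator and a denominator, and by testing the sign of their product. This does not change the output when the original tree does not divide by zero. Every test is now the sign of a polynomial in $X$. An arithmetic node costs at most three multiplications, and a test costs one.

Let $\Sym$ be the space of symmetric $p\times p$ matrices, with norm $\|E\|^2=\sum_{i\le j}E_{ij}^2$. For $i<j$, let $\Delta_{ij}\in\Sym$ have ones at $(i,j)$ and $(j,i)$ and zeros elsewhere. These matrices are orthonormal. Let $\mathcal V=\{U\in\RR^{(n-1)\times p}:U^TU=I\}$, equipped with the uniform distribution. Our hard inputs are
\[
X(U,E,\lambda)=U(\lambda I+E)^{1/2},\qquad U\in\mathcal V,\quad E\in\Sym,
\]
for which $S=\lambda I+E$. As $\lambda\to\infty$, every test turns into a polynomial test on $E$.

\begin{lemma}\label{lem:leading}
For each nonzero polynomial $f(X)$ there are an integer $d$ and a polynomial $\hat f(U,E)$ such that
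\[
\epsilon^{d}f\big(X(U,E,\epsilon^{-2})\big)\to\hat f(U,E)\quad\text{as }\epsilon\downarrow0,
\]
uniformly for $U\in\mathcal V$ and bounded $E$. For almost every $U$, the polynomial $\hat f(U,\cdot)$ is nonzero.
\end{lemma}

The limiting tests may have exponentially large degree. We therefore need a notion of ``seeing only $m$ measurements'' that does not refer to the form of the tests.

Let $\mathcal D\subseteq\RR^N$ be open with a null complement, and let $F$ be a measurable function on $\mathcal D$. We say that $F$ has \emph{width at most $m$} if there is a smooth family $\Pi(x)$, $x\in\mathcal D$, of orthogonal projections of rank at most $m$, such that for every $w\in\RR^N$ the map
\begin{equation}\label{eq:Psi}
\Psi_w(x)=x+w-\Pi(x)w
\end{equation}
is a volume-preserving diffeomorphism of $\mathcal D$ with $F\circ\Psi_w=F$. For example, a function of $m$ fixed linear forms has width at most $m$, with $\Pi$ constant. In general the measured subspace may vary with $x$. Preservation of volume is the property that will let us handle randomized algorithms.

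The next two lemmas connect width to runtime, through the rank of a Hessian.

\begin{lemma}\label{lem:hessian}
Let $g_1,\dots,g_t$ be polynomials on $\RR^N$, and let $m$ be the maximal rank of the Hessian of $\Phi=\sum_ig_i^2$. Then, on some open set with a null complement, the map $(g_1,\dots,g_t)$ has width at most $m$.
\end{lemma}

\begin{lemma}\label{lem:young}
Let $W_1,\dots,W_m\in\RR^{p\times p}$ be linearly independent, with $m\ge1$. Suppose that the bilinear map
\[
(Y,Y')\mapsto\Big(\sum_{i,j}(W_l)_{ij}(Y^TY')_{ij}\Big)_{l\in[m]},\qquad Y,Y'\in\RR^{k\times p},
\]
has border rank at most $s$. Then $\MM(\sqrt m,k,\sqrt m)\le2s\log(ep^2/m)$.
\end{lemma}

To combine them, we add to $X$ a component $Y$ orthogonal to the columns of $U$. This adds $Y^TY$ to $S$. A path of the tree then computes, in the limit, the polynomial $\Phi(E+Y^TY)$, where $\Phi$ is the sum of squares of its limiting tests. Differentiating in $E$ exposes as many independent measurements of $Y^TY$ as the rank of the Hessian of $\Phi$. The outcome is the following theorem. Its proof, and those of the three lemmas, appear in the appendix.

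\begin{theorem}\label{thm:transfer}
Consider a computation tree of depth $T$, with divisions removed as above. For almost every $U\in\mathcal V$ there are an open set $\mathcal D\subseteq\Sym$ with a null complement, a function $F$ on $\mathcal D$, and an integer $0\le m\le p^2$, such that:
\begin{enumerate}[(i)]
\item For every $E\in\mathcal D$, the output on $X(U,E,\lambda)$ is $F(E)$ for all sufficiently large $\lambda$.
\item $F$ has width at most $m$.
\item If $m\ge1$, then $\DD(\sqrt m)\le72\,T\log(ep^2/m)$.
\end{enumerate}
\end{theorem}

The theorem makes no assumption on the task solved by the tree. To apply it to detection, let $J(E)=J_0\cup J_\mu(E)$. Call a random matrix $E\in\Sym$ \emph{admissible} if it is bounded, has a density, and $\lambda I+E$ is $(r,\mu,R,q)$-sparse for all large $\lambda$.

\begin{corollary}\label{cor:avg}
Suppose a randomized algorithm solves the detection problem, and let $E$ be admissible. Then for some seed and some $U$, the function $F$ of Theorem \ref{thm:transfer} satisfies $\Pr[F(E)=J(E)]\ge2/3$.
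\end{corollary}

\begin{proof}
Draw the seed, $U$ and $E$ independently. For all large $\lambda$, the output on $X(U,E,\lambda)$ equals $J(E)$ with probability at least $2/3$. For each seed, the output converges to $F(E)$ for almost all $(U,E)$. The claim follows by bounded convergence and averaging.
\end{proof}

\section{Randomized algorithms}\label{sec:rand}

\subsection{Algorithm description}

Algorithm \ref{alg:hash} hashes the variables into $O(b)$ groups, with $b$ as in \eqref{eq:b}. It does so twice, independently, and computes all covariances between the two families of signed group sums. This is a count sketch \cite{CCF} applied on both sides of $S$, in the manner of \cite{Pagh,Valiant,BFN}.

\begin{algorithm}[ht]
\caption{\texttt{HashedCov}$(\x_1,\dots,\x_p,b,\mu)$}
\label{alg:hash}
\begin{algorithmic}[1]
\STATE Set $B=\lceil300b\rceil$
\FOR{each of $\lceil8\log(3p^2)\rceil$ rounds}
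\STATE Draw independent uniform maps $h,h':[p]\to[B]$ and $\eta,\eta':[p]\to\{\pm1\}$
\STATE For $a\in[B]$, set $\mathbf u_a=\sum_{h(i)=a}\eta_i\x_i$ and $\mathbf v_a=\sum_{h'(j)=a}\eta'_j\x_j$
\STATE Compute all $\langle\mathbf u_a,\mathbf v_{a'}\rangle$ by one matrix product
\STATE Give a vote to each $(i,j)$ with $|\langle\mathbf u_{h(i)},\mathbf v_{h'(j)}\rangle|\ge3\mu/4$
\ENDFOR
\RETURN the pairs that received a vote in more than half of the rounds
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical analysis}

The next lemma shows that a function of small width cannot see much through Gaussian noise. Its two parts are analogues of the divergence and channel capacity bounds for linear measurements \cite{ACD,PW}.

\begin{lemma}\label{lem:gauss}
Let $F$ take finitely many values and have width at most $m$, and let $\xi\sim N(0,\sigma^2I_N)$.
\begin{enumerate}[(i)]
\item Let $e_1,\dots,e_L$ be orthonormal, let $a>0$, and let $w$ be uniform on $\{\pm ae_1,\dots,\pm ae_L\}$, independently of $\xi$. Then the total variation distance between the laws of $F(\xi)$ and $F(\xi+w)$ is at most $\frac a{2\sigma}\sqrt{m/L}$.
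\item Let $w_1,\dots,w_K$ have norm at most $a$, and let $y_1,\dots,y_K$ be distinct. Then for every $s>0$,
\[
\sum_{i=1}^K\Pr[F(\xi+w_i)=y_i]\le(1+s^2/\sigma^2)^{m/2}\exp\big(a^2/(2s^2)\big).
\]
\end{enumerate}
\end{lemma}

Part (i), applied to a single planted pair, accounts for the term $\theta p^{1-1/q}$ in \eqref{eq:b}. Part (ii), applied to $2^{\Omega(pr)}$ sparsity patterns, accounts for the term $\sqrt{pr}$. Together with Theorem \ref{thm:transfer}, they show that Algorithm \ref{alg:hash} is essentially optimal.

\begin{theorem}\label{thm:rand}
Let $b$ be as in \eqref{eq:b}.
\begin{enumerate}[(i)]
\item Algorithm \ref{alg:hash} solves the detection problem using $O(\log p)$ matrix products of size $O(b)\times n\times O(b)$ and $O(np\log p)$ other operations.
\item Every randomized algorithm that solves the detection problem has runtime at least
\[
c\Big(np+\frac{\DD(b)}{\log^2(p/\theta)}\Big).
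\]
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:exp}
Fix $q$, and let $n=p^{\nu+o(1)}$, $r=p^{\rho+o(1)}$ and $\theta=p^{-\tau+o(1)}$. The optimal randomized runtime is
\[
p^{\max\{1+\nu,\ \omega(\beta,\nu,\beta)\}+o(1)},\qquad\text{where}\quad
\beta=\max\Big\{\frac{1+\rho}2,\ 1-\frac1q-\tau\Big\}.
\]
\end{corollary}

For example, take $\nu=1$, $r=2$ and $q=\infty$. Finding covariances that exceed the background by a factor $p^\tau$ then has exponent exactly $\max\{2,\omega(1-\tau,1,1-\tau)\}$, for $0\le\tau\le1/2$. Similarly, for $\nu=1$ and fixed $r,\theta$, runtime $np^{1+o(1)}$ is attainable for every finite $q$ if and only if $\omega=2$.

\begin{remark}\label{rem:scale}
The runtime in our model is a worst case over all real inputs that satisfy the promise. The lower bounds therefore apply to guarantees that do not depend on $\max_iS_{ii}/\mu$, such as those of the tree-based algorithm of \cite{SN} and of Algorithm \ref{alg:hash}. They do not apply to runtimes that grow with this ratio, or to programs that round data-dependent values or take their square roots. Some such restriction is necessary in Theorem \ref{thm:rand}. If $\max_iS_{ii}\le p^{o(1)}\mu$, a random projection of the $\x_i$ to dimension $p^{o(1)}$ solves the problem in time $np^{1+o(1)}$, for all $r$ and $q$.
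\end{remark}

\section{Deterministic algorithms}\label{sec:det}

A randomized algorithm is \emph{zero-error} if it solves the detection problem and, for every seed and every input satisfying the promise, it either outputs $J_\mu(S)$ or reports failure. Deterministic algorithms are a special case.

Against such an algorithm the small entries need not be random. By \eqref{eq:Psi}, we may plant a large entry $w$ and subtract its visible part $\Pi(x)w$ without changing the output. If the width is small, the subtracted part fits inside the allowed $L_q$-ball. This gives a stronger bound.

\begin{theorem}\label{thm:det}
Let $b_0=\theta\,p^{\min\{1,\,3/2-1/q\}}$ and assume $b_0\ge1$. Every zero-error algorithm has runtime at least $c\,\DD(b_0)/\log(p/b_0)$. In particular, for $q\ge2$ its runtime is at least
\[
\frac{c\,\theta^2}{\log(1/\theta)}\,\DD(p)\ \ge\ \frac{c\,\theta^2}{\log(1/\theta)}\,p^\omega .
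\]
This holds even if $S$ is promised to have at most one large entry above the diagonal.
\end{theorem}

For $q<2$ one can do better than computing all of $S$. The next lemma applies the Reed--Solomon matrices of Kautz and Singleton \cite{KS} to each row, following the approach of \cite{IS,NNW}.

\begin{lemma}\label{lem:detupper}
Fix $q<2$, and let $n=p^{\nu+o(1)}$ and $r=p^{o(1)}$. A deterministic algorithm solves the detection problem with runtime $p^{\omega(1,\nu,2-2/q)+o(1)}$.
\end{lemma}

\subsection{Comparison between randomized and deterministic algorithms}

Table \ref{tab:comp} collects the results for $n=p^{1+o(1)}$. By convexity, $\omega(1,1,\gamma)\le2+\gamma(\omega-2)$ for $0\le\gamma\le1$. So if $\omega>2$, a deterministic algorithm can achieve an exponent below $\omega$ if and only if $q<2$. For randomized algorithms the corresponding condition is $q<\infty$. At $q=2$, the case treated in \cite{SN}, the two exponents are as far apart as possible: one is that of reading the data, and the other is that of computing all of $S$.

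\begin{table}[ht]
\centering\small
\begin{tabular}{|l|c|c|}
\hline
 & \textit{Randomized} & \textit{Deterministic}\\\hline
$q=1$ & $2$ & $2$\\\hline
$1<q<2$ & $2$ & at least $\max\{2,\omega(\frac32-\frac1q,1,\frac32-\frac1q)\}$,\\
 & & at most $\omega(1,1,2-\frac2q)$\\\hline
$q=2$ & $2$ & $\omega$\\\hline
$2<q<\infty$ & $\max\{2,\omega(1-\frac1q,1,1-\frac1q)\}$ & $\omega$\\\hline
$q=\infty$ & $\omega$ & $\omega$\\\hline
\end{tabular}
\caption{Exponent of $p$ in the optimal runtime, for $n=p^{1+o(1)}$, $r=p^{o(1)}$ and fixed $R/\mu$.}
\label{tab:comp}
\end{table}

\section{Summary}

We showed that locating the large entries of an approximately sparse covariance matrix costs as much as reading the data and computing a dense covariance matrix of $b$ variables, with $b$ given by \eqref{eq:b}. Without randomness, and for $q\ge2$ and fixed $R/\mu$, the sparsity assumption does not improve the exponent at all.

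Several questions remain. Our deterministic bounds for $1<q<2$ do not match in general. The randomized bounds match up to a factor $p^{o(1)}$, so they do not identify the optimal logarithmic factors. We also did not treat $n<2p+2$. Finally, it would be interesting to know whether deterministic detection remains hard when the variances are comparable to $\mu$.

\appendix
\section{Appendix - Proofs}

\subsection{Proof of Lemma \ref{lem:leading}}
\begin{proof}
Since $X(U,E,\epsilon^{-2})=\epsilon^{-1}U(I+\epsilon^2E)^{1/2}$, the function $\epsilon^{\deg f}f(X(U,E,\epsilon^{-2}))$ extends analytically to the region $\epsilon^2\|E\|_{\rm op}<1$, which includes $\epsilon=0$. By the binomial series, it equals $\sum_{j\ge0}\epsilon^jc_j(U,E)$ in this region, where each $c_j$ is a polynomial.

Suppose all $c_j$ vanish on $\mathcal V\times\Sym$. Taking $\epsilon=1$ and using the polar decomposition, we find that $f$ vanishes on the nonempty open set $\{X:\|X^TX-I\|_{\rm op}<1\}$. This is impossible, as $f\neq0$.

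Let $j$ be the first index for which $c_j$ does not vanish identically on $\mathcal V\times\Sym$. Put $\hat f=c_j$ and $d=\deg f-j$. Uniform convergence on compact sets follows from Taylor's theorem. Viewed as a polynomial in $E$, $\hat f$ has a coefficient that is a nonzero analytic function on $\mathcal V$. The manifold $\mathcal V$ is connected because $n-1>p$, so this coefficient is nonzero almost everywhere.
\end{proof}

\subsection{Proof of Lemma \ref{lem:hessian}}
\begin{proof}
Let $G=\nabla\Phi$, so that $DG$ is the Hessian. The first two steps follow Gordan and Noether \cite{GN}.

\textit{The projections.}
By the Jacobian criterion, $G_1,\dots,G_N$ have transcendence degree $m$ over $\RR$. Reorder the coordinates so that $G_1,\dots,G_m$ are algebraically independent. For each $j>m$, choose a nonzero polynomial $h_j(y_1,\dots,y_m,y_j)$ with $h_j\circ G=0$ and of least degree in $y_j$. This degree is positive, and $(\partial_jh_j)\circ G\ne0$ by minimality. Put
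\[
\mathcal O=\Big\{y\in\RR^N:\prod_{j>m}\partial_jh_j(y)\ne0\Big\},\qquad\mathcal D=G^{-1}(\mathcal O).
\]
Then $\mathcal D$ is the complement of the zero set of a nonzero polynomial.

For $y\in\mathcal O$, the vectors $\nabla h_j(y)$, $j>m$, are linearly independent, since their last $N-m$ coordinates form a nonsingular diagonal matrix. Let $Q(y)$ be the orthogonal projection onto their span, which is smooth on $\mathcal O$. Define $\Pi(x)=I-Q(G(x))$, a projection of rank $m$. Differentiating $h_j\circ G=0$ and using the symmetry of $DG$ gives
\begin{equation}\label{eq:kernel}
DG(x)\,Q(G(x))=0,\qquad x\in\mathcal D.
\end{equation}

\textit{Invariance.}
Fix $w$, and put $u(y)=Q(y)w$ and $v=u\circ G$. Thus $\Psi_{sw}(x)=x+sv(x)$ for $s\in\RR$. By \eqref{eq:kernel}, $G$ is constant along the integral curves of $v$. Hence so is $v$, and these curves are straight. It follows that
\begin{equation}\label{eq:line}
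G(x+sv(x))=G(x)
\end{equation}
for small $s$. The left side is a polynomial in $s$, so \eqref{eq:line} holds for all $s$. The whole line thus lies in $\mathcal D$, and $v$ is constant on it. Therefore $\Psi_{sw}$ is a diffeomorphism of $\mathcal D$ with inverse $\Psi_{-sw}$.

By \eqref{eq:line}, $\Phi$ is affine on the line. Being nonnegative, it is constant there. Each $g_i$ is then a bounded polynomial on the line, and hence is constant. So $g_i\circ\Psi_w=g_i$.

\textit{Volume.}
Applying the chain rule to $\Psi_{-sw}\circ\Psi_{sw}=\mathrm{id}$ yields
\[
\det\big(I-s\,Dv(x+sv(x))\big)\cdot\det\big(I+s\,Dv(x)\big)=1 .
\]
By \eqref{eq:line}, $Dv(x+sv(x))=Du(G(x))\,DG(x+sv(x))$, which is a polynomial in $s$. The two determinants are thus polynomials in $s$ with product 1, so both are constant. At $s=0$ they equal 1. Hence $\det D\Psi_w=1$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:young}}
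\begin{proof}
Call a tuple of $p\times p$ matrices \emph{cheap} if its bilinear map has border rank at most $s$. Cheapness is preserved by taking linear combinations of the members of the tuple, and by taking limits. It is also preserved by replacing every $W_l$ by $PW_lP'$, which amounts to a linear substitution in $Y$ and in $Y'$. Let $e_{ij}$ denote the matrix units.

Give position $(i,j)$ the weight $pi+j$. These weights are distinct. By Gaussian elimination, we may assume that the heaviest nonzero positions of $W_1,\dots,W_m$ are distinct. Multiply row $i$ by $t^{pi}$ and column $j$ by $t^j$, rescale each matrix, and let $t\to\infty$. This shows that $(e_{ij})_{(i,j)\in\Omega}$ is cheap, for some set $\Omega$ of $m$ positions.

Next, fix $i<i'$ and add $t$ times row $i'$ to row $i$. This sends $e_{i'j}$ to $e_{i'j}+te_{ij}$, and fixes the units in all other rows. Consider $(i',j)\in\Omega$. If also $(i,j)\in\Omega$, subtract $te_{ij}$ to recover $e_{i'j}$. Otherwise, divide by $t$ and let $t\to\infty$ to obtain $e_{ij}$. Hence we may move all elements of $\Omega$ in row $i'$ to row $i$, in those columns where the target is vacant. The same holds with rows and columns exchanged.

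Each nontrivial move decreases $\sum_{(i,j)\in\Omega}(i+j)$. So we eventually reach a cheap set
\[
\Omega=\{(i,j):j\le\ell_i\},\qquad p\ge\ell_1\ge\dots\ge\ell_p\ge0,\qquad \sum_i\ell_i=m.
\]
Let $A=\max_ii\ell_i$. Then $\Omega$ contains an $a\times a'$ rectangle with $aa'=A$. The corresponding bilinear map is an $a\times k\times a'$ matrix product, so $\MM(a,k,a')\le s$. Moreover,
\[
m\le\int_0^p\min\{p,A/x\}\,dx=A\log(ep^2/A).
\]
Writing $y=m/A\ge1$, this gives $y\le\log(ep^2/m)+\log y\le\log(ep^2/m)+y/2$. Finally, by \eqref{eq:M},
\[
\MM(\sqrt m,k,\sqrt m)\le y\,\MM(\sqrt A,k,\sqrt A)\le y\,\MM(a,k,a')\le2s\log(ep^2/m).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:transfer}}
\begin{proof}
Delete every test whose polynomial is identically zero, keeping its zero branch. Finitely many tests $f$ remain. By Lemma \ref{lem:leading}, for almost every $U$ all the polynomials $\hat f(U,\cdot)$ are nonzero. Fix such a $U$.

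\textit{Proof of (i) and (ii).}
Consider a path $\pi$ from the root to a leaf on which every test has a nonzero outcome. Let $f_1,\dots,f_t$ be its tests, and put $g_i=\hat f_i(U,\cdot)$. Let $\mathcal C_\pi\subseteq\Sym$ be the open set on which each $g_i$ has the sign prescribed by $\pi$. The sets $\mathcal C_\pi$ are disjoint, and they cover $\Sym$ up to a null set. For $E\in\mathcal C_\pi$, the input $X(U,E,\lambda)$ follows $\pi$ once $\lambda$ is large.

Apply Lemma \ref{lem:hessian} to $g_1,\dots,g_t$, obtaining a rank $m_\pi$, a set $\mathcal D_\pi$ and projections $\Pi_\pi$. Put
\[
\mathcal D=\bigcup_\pi(\mathcal C_\pi\cap\mathcal D_\pi),\qquad m=\max_\pi m_\pi.
\]
On $\mathcal C_\pi\cap\mathcal D_\pi$, let $F$ be the label of the leaf of $\pi$, and let $\Pi=\Pi_\pi$. The maps \eqref{eq:Psi} defined by $\Pi_\pi$ preserve all $g_i$, so they map this piece onto itself. This proves (i) and (ii).

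\textit{Proof of (iii).}
Take a path with $m_\pi=m$, and let $\Phi=\sum_ig_i^2$. Choose $E_0$ at which the Hessian of $\Phi$ has rank $m$. Let $k=n-1-p\ge n/2$, and let $U_\perp\in\RR^{(n-1)\times k}$ complete $U$ to an orthogonal matrix. For $E\in\Sym$ and $Y\in\RR^{k\times p}$ define
\[
X_\epsilon(E,Y)=U\big(\epsilon^{-1}I+\tfrac\epsilon2E\big)+U_\perp Y .
\]
Then
\[
X_\epsilon^TX_\epsilon=\epsilon^{-2}I+E_\epsilon,\qquad E_\epsilon=E+Y^TY+\tfrac{\epsilon^2}4E^2 .
\]
For small $\epsilon$ we thus have $X_\epsilon=X(U_\epsilon,E_\epsilon,\epsilon^{-2})$, where $U_\epsilon=X_\epsilon(X_\epsilon^TX_\epsilon)^{-1/2}\in\mathcal V$. Since $\epsilon X_\epsilon\to U$, also $U_\epsilon\to U$. Let $d_i$ be the integer that Lemma \ref{lem:leading} assigns to $f_i$. By the uniformity in that lemma, for every $(E,Y)$,
\begin{equation}\label{eq:limit}
\Phi_\epsilon(E,Y):=\sum_i\epsilon^{2d_i}f_i\big(X_\epsilon(E,Y)\big)^2\ \longrightarrow\ \Phi(E+Y^TY).
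\end{equation}
The $\Phi_\epsilon$ are polynomials of bounded degree, so their coefficients converge as well.

We now count multiplications, with linear combinations free. The map $X_\epsilon$ is affine in $(E,Y)$. Each node of the path costs at most three multiplications, including the squaring of a test. So $\Phi_\epsilon$ is computed with at most $3T$ multiplications and no division. By the Baur--Strassen theorem \cite{BS,BCS}, all its partial derivatives in $E$ are computed together with at most $9T$ multiplications and no division.

Set $E=E_0$, and take the homogeneous parts of degree two in $Y$. Denoting homogeneous parts by superscripts, a product satisfies
\[
(PP')^{(2)}=P^{(1)}P'^{(1)}+P^{(0)}P'^{(2)}+P^{(2)}P'^{(0)}.
\]
By induction along the computation, the quadratic parts of all the derivatives lie in the span of $9T$ products $\ell(Y)\ell'(Y)$ of linear forms. Replace each quadratic form $P(Y)$ by $P(Y+Y')-P(Y)-P(Y')$. The resulting bilinear forms lie in the span of $18T$ products of a linear form in $Y$ and a linear form in $Y'$.

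Now let $\epsilon\to0$. For a coordinate $\alpha$ of $\Sym$, the derivative $\partial_\alpha\Phi_\epsilon(E_0,Y)$ tends to $(\partial_\alpha\Phi)(E_0+Y^TY)$, by \eqref{eq:limit}. The quadratic part of this limit is row $\alpha$ of the Hessian at $E_0$, applied to $Y^TY$. Write it as $\mathrm{tr}(W_\alpha Y^TY)$ with $W_\alpha$ symmetric. Its bilinear form is $2\sum_{i,j}(W_\alpha)_{ij}(Y^TY')_{ij}$.

Since the Hessian has rank $m$, some $m$ of the matrices $W_\alpha$ are linearly independent. They satisfy the hypothesis of Lemma \ref{lem:young} with $s=18T$. As $n\le2k$, we conclude that
\[
\DD(\sqrt m)\le2\,\MM(\sqrt m,k,\sqrt m)\le72\,T\log(ep^2/m).\qedhere
\]
\end{proof}

\subsection{Proof of Lemma \ref{lem:gauss}}
\begin{proof}
Let $\phi$ be the density of $\xi$, and put $\psi_w(x)=\phi(x-\Pi(x)w)$. The substitution $x\mapsto\Psi_w(x)$ preserves both volume and $F$. So for every fixed $w$ and every value $y$,
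\begin{equation}\label{eq:change}
\Pr[F(\xi+w)=y]=\int_{F=y}\phi(x-w)\,dx=\int_{F=y}\psi_w(x)\,dx .
\end{equation}
Summing over $y$ shows that $\psi_w$ is a probability density.

\textit{Proof of (i).}
For fixed $w$, the Kullback--Leibler divergence is
\[
\mathrm{KL}(\phi\,\|\,\psi_w)=\frac1{2\sigma^2}\,\mathbb E\Big[\|\Pi(\xi)w\|^2-2\,\xi^T\Pi(\xi)w\Big].
\]
Average over $w$. The second term cancels by symmetry, and $\sum_l\|\Pi(\xi)e_l\|^2\le m$. Hence the average divergence is at most $a^2m/(2\sigma^2L)$. By the inequalities of Pinsker and Jensen, the average total variation distance between $\phi$ and $\psi_w$ is at most $\frac a{2\sigma}\sqrt{m/L}$. Together with \eqref{eq:change}, this proves (i).

\textit{Proof of (ii).}
Let $\bar\psi$ be the average of $\psi_w$ over $w\sim N(0,s^2I_N)$, which is again a probability density. Fix $x\in\mathcal D$. Let $m'\le m$ be the rank of $\Pi(x)$, and put $z=\Pi(x)x$. Convolving two Gaussians on the range of $\Pi(x)$ gives
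\[
\frac{\psi_w(x)}{\bar\psi(x)}=\Big(1+\frac{s^2}{\sigma^2}\Big)^{m'/2}\exp\Big(\frac{\|z\|^2}{2(\sigma^2+s^2)}-\frac{\|z-\Pi(x)w\|^2}{2\sigma^2}\Big).
\]
By the triangle and Cauchy--Schwarz inequalities,
\[
\frac{\|z\|^2}{\sigma^2+s^2}\le\frac{\|z-\Pi(x)w\|^2}{\sigma^2}+\frac{\|w\|^2}{s^2}.
\]
Thus $\psi_{w_i}\le(1+s^2/\sigma^2)^{m/2}e^{a^2/(2s^2)}\,\bar\psi$ for every $i$. Integrate this over the disjoint sets $\{F=y_i\}$, and sum using \eqref{eq:change}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:rand}}
\begin{proof}
\textit{Proof of (i).}
Apart from the matrix product, a round costs $O(np+nB+p^2)=O(np)$ operations.

By H\"older's inequality, the small entries of a row have $L_2$-norm at most $R_2=R\max\{1,p^{1/2-1/q}\}$. By symmetry the same holds for columns. Let $s=r+R_2^2/\mu^2$. Then $ps\le2b^2$, and since $b\le p$, also $s\le2b$.

Fix $(i,j)$ and a round. We have
\[
\langle\mathbf u_{h(i)},\mathbf v_{h'(j)}\rangle=\sum_{k:\,h(k)=h(i)}\ \sum_{l:\,h'(l)=h'(j)}\eta_k\eta'_lS_{kl}.
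\]
A position $(k,l)\ne(i,j)$ occurs in this sum with probability $1/B$ if it lies in row $i$ or column $j$, and with probability $1/B^2$ otherwise. So another large entry occurs with probability at most $2r/B+pr/B^2$.

The signs $\eta_k\eta'_l$ are uncorrelated. Hence the total contribution of the small entries other than $(i,j)$ has second moment at most $2R_2^2/B+pR_2^2/B^2$. By Chebyshev's inequality, the sum differs from $\eta_i\eta_j'S_{ij}$ by $\mu/4$ or more with probability at most
\[
16\Big(\frac{2s}B+\frac{ps}{B^2}\Big)\le\frac{64}{300}+\frac{32}{300^2}<\frac14 .
\]
Every entry has magnitude at least $\mu$ or less than $\mu/2$. So each round classifies $(i,j)$ correctly with probability at least $3/4$. By Hoeffding's inequality, the majority errs with probability at most $1/(3p^2)$. A union bound proves (i).

\medskip
\textit{Proof of (ii).}
Let $T$ be the runtime. We treat the three sources of cost in turn.

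\textit{Reading the data.}
Let $t=\lfloor n/(2p)\rfloor\ge n/(4p)$. Give each variable its own block of $2t$ samples. Let the variable equal $a$ on half of its block, $-a$ on the other half, and zero elsewhere. For large $a$, the matrix $S$ is diagonal and $J_\mu(S)=J_0$.

Now change variable $i$, at one sample of a block $j\ne i$, from zero to a large number. This makes $S_{ij}=S_{ji}$ large, increases $S_{ii}$, and leaves the other entries unchanged. Both inputs satisfy the promise, and their answers differ. So on the first input, the algorithm reads the modified position with probability at least $1/3$. There are $2tp(p-1)\ge np/4$ such positions, and each node reads at most two. Hence $T\ge np/24$.

\textit{The noise distribution.}
For the two remaining bounds, let $\xi\in\Sym$ have independent $N(0,\sigma^2)$ coordinates, where
\[
\sigma=\frac{R\,p^{-1/q}}{4\sqrt{\log p}} .
\]
With probability at least $1-p^2\cdot p^{-8}\ge63/64$, all entries of $\xi$ have magnitude at most $Rp^{-1/q}$.

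Let $w\in\Sym$ be a random matrix independent of $\xi$. Assume that it has a zero diagonal, entries in $\{0,\pm2\mu\}$, and at most $r-1$ nonzeros in each row. Conditioned on the above event, $\xi+w$ is admissible and $J(\xi+w)=J(w)$. Corollary \ref{cor:avg} then provides $F$ and $m$ as in Theorem \ref{thm:transfer} such that, without the conditioning,
\begin{equation}\label{eq:success}
\Pr[F(\xi+w)=J(w)]\ge\frac23\cdot\frac{63}{64}=\frac{21}{32}.
\end{equation}

\textit{The case $b=\theta p^{1-1/q}$.}
Let $w=0$ with probability $1/2$. Otherwise, let $w$ be uniform on $\{\pm2\mu\Delta_{ij}:i<j\}$. By \eqref{eq:success}, the probabilities of the event $F(\xi+w)=J_0$ in these two cases differ by at least $5/16$. Lemma \ref{lem:gauss}(i), with $a=2\mu$ and $L=\binom p2\ge p^2/4$, gives
\[
\frac5{16}\le\frac{2\mu\sqrt m}{\sigma p}.
\]
Hence $m\ge c\,b^2/\log p$.

\textit{The case $b=\sqrt{pr}$.}
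Fix $\lfloor p/r\rfloor$ disjoint groups of $r$ variables. The number of pairs that lie inside a group is $L=\lfloor p/r\rfloor\binom r2\ge pr/8$. Let $w$ be the sum of $2\mu\Delta_{ij}$ over a uniformly random subset of these pairs. The $2^L$ values of $w$ have norm at most $2\mu\sqrt L$, and their sets $J(w)$ are distinct. By \eqref{eq:success} and Lemma \ref{lem:gauss}(ii) with $s=4\mu$,
\[
\frac{21}{32}\,2^L\le(1+16\mu^2/\sigma^2)^{m/2}\,e^{L/8}.
\]
For $L\ge1$ we have $L(\log2-\frac18)-\log\frac{32}{21}\ge L/8$. Also, $\log(1+16\mu^2/\sigma^2)\le C\log(p/\theta)$. Hence $m\ge c\,b^2/\log(p/\theta)$.

In both cases $m$ is a positive integer and $b^2\le Cm\log(p/\theta)$. By \eqref{eq:M} and Theorem \ref{thm:transfer}(iii),
\[
\DD(b)\le C\log(p/\theta)\,\DD(\sqrt m)\le C'\,T\log^2(p/\theta).
\]
Together with $T\ge np/24$, this proves (ii).
\end{proof}

\subsection{Proof of Theorem \ref{thm:det}}
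\begin{proof}
Let $\kappa=\max\{1,p^{1/q-1/2}\}$, so that $b_0=\theta p/\kappa$. Each row of a matrix $E\in\Sym$ has $L_2$-norm at most $\|E\|$, and hence $L_q$-norm at most $\kappa\|E\|$.

The uniform distribution on the ball $\|E\|\le R/(2\kappa)$ is therefore admissible, with $J(E)=J_0$. By Corollary \ref{cor:avg}, for some seed and some $U$ there is a point $E_0\in\mathcal D$ in this ball with $F(E_0)=J_0$. Let $m$ be as in Theorem \ref{thm:transfer}, and put $\Pi=\Pi(E_0)$.

Assume to the contrary of our goal that $\sqrt m\le b_0/8$. Since $\sum_{i<j}\|\Pi\Delta_{ij}\|^2\le m$, some pair satisfies $\|\Pi\Delta_{ij}\|\le2\sqrt m/p$. For $w=2\mu\Delta_{ij}$ this gives $\|\Pi w\|\le R/(2\kappa)$. Consider
\[
E_1=\Psi_w(E_0)=w+(E_0-\Pi w).
\]
Each row of $E_0-\Pi w$ has $L_q$-norm at most $R$. So for large $\lambda$, the matrix $\lambda I+E_1$ is $(2,\mu,R,q)$-sparse, and its set of large entries is $J_0\cup\{(i,j),(j,i)\}$.

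On the other hand, $E_1\in\mathcal D$ and $F(E_1)=F(E_0)=J_0$. By Theorem \ref{thm:transfer}(i), the tree outputs $J_0$ on $X(U,E_1,\lambda)$ for large $\lambda$. This contradicts the zero-error property.

Hence $m>b_0^2/64$. By \eqref{eq:M}, Theorem \ref{thm:transfer}(iii), and the inequality $p/b_0>2$,
\[
\DD(b_0)\le64\,\DD(\sqrt m)\le C\,T\log(p/b_0).
\]
For $q\ge2$ we have $b_0=\theta p$ and $\DD(p)\le\theta^{-2}\DD(b_0)$. All inputs used in this proof have at most one large entry above the diagonal.
\end{proof}

\subsection{Proof of Lemma \ref{lem:detupper}}
\begin{proof}
Let $d=\lceil\log_2p\rceil$, and let $K$ be the least prime larger than $2d(r+2p^{1-1/q})$. Then $K^2=p^{2-2/q+o(1)}$. Choose distinct polynomials $g_1,\dots,g_p$ of degree less than $d$ over $\mathbb F_K$. Define $H\in\{0,1\}^{p\times K^2}$ by setting $H_{j,(x,y)}=1$ exactly when $g_j(x)=y$. Then
\[
(SH)_{i,(x,g_j(x))}=S_{ij}+\sum_{l\ne j:\ g_l(x)=g_j(x)}S_{il}.
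\]

Fix $(i,j)$. Each $l\ne j$ appears in the last sum for fewer than $d$ values of $x$. So a large entry appears in it for at most $rd$ values of $x$. The small entries of row $i$ have $L_1$-norm at most $\frac\mu2p^{1-1/q}$. Their contribution therefore has magnitude $\mu/4$ or more for at most $2dp^{1-1/q}$ values of $x$. For all other $x$, which form a strict majority,
\[
|(SH)_{i,(x,g_j(x))}|\ge3\mu/4\iff|S_{ij}|\ge\mu .
\]

We compute $SH$ from the centered data by two products, of sizes $n\times p\times K^2$ and $p\times n\times K^2$. Let $V$ be the zero-one matrix that marks the entries of $SH$ of magnitude at least $3\mu/4$. Then $J_\mu(S)=\{(i,j):(VH^T)_{ij}>K/2\}$, and this requires one more product, of size $p\times K^2\times p$. Each of the three products costs at most $p^{\omega(1,\nu,2-2/q)+o(1)}$ operations.
\end{proof}

\end{document}
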